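\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Corrective Value Function Theorem\\ in Entropy-Regularized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In entropy-regularized reinforcement learning (RL), an agent that has solved one task can solve another by learning only a correction. Adamczyk, Arriojas, Tiomkin and Kulkarni showed that this correction is the optimal value function of a third task, whose prior is the old optimal policy and whose optimal policy is the new one. Their proof, like the later derivation of residual Q-learning, transforms the nonlinear soft Bellman backup. In this work, we give a proof that needs no such calculation. We write the definition of a solution in its familiar consistency form, as one additive and one multiplicative equation. Adding the additive equations of two tasks and multiplying the other two then gives the relations for action values, state values and policies simultaneously. The results on reward shaping, change of dynamics and task composition follow by substitution, with no extra hypotheses.
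\end{abstract}

\section{Introduction}

An RL agent rarely meets a task that is unrelated to everything it has seen. A goal may move, a penalty may be added, or two objectives may be combined. It is therefore useful to know exactly how the solution of a new task differs from a solution already in hand. Entropy-regularized RL \citep{ziebart}, in which the agent pays for departing from a prior policy, is well suited to this question, since an old optimal policy can serve as a new prior.

\citet{adamczyk} gave an exact answer. Suppose that we solve a task with reward $r$, adopt its optimal policy as the prior, and then solve a task with reward $\kappa$. Their main theorem says that we reach the same policy as if we had solved for $r+\kappa$ from the original prior, and that the values of the two stages add up. The result is notable because optimal values depend nonlinearly on the reward.

The nonlinearity comes from one place: the log-sum-exp that normalizes the policy. Existing derivations eliminate the policy and the state value in favor of the action value, and must then carry the change of prior through this term. We keep all three unknowns. The log-sum-exp is then replaced by the requirement that the policy sums to one. Since the theorem asserts that two tasks have the \emph{same} optimal policy, that requirement passes from one task to the other with nothing to check. What remains is linearity of expectation and the rule $e^xe^y=e^{x+y}$.

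\section{Prior Work}

The theorems proved here are due to \citet{adamczyk}, who extended the divergence correction of \citet{hunt}. Their proof of the main theorem couples two value iterations by induction and passes to the limit. Two further calculations then give the state values and the policies. The induction is repeated for a change of prior, a change of dynamics and composition.

The closest later argument is residual Q-learning \citep{li}, which also allows the old reward to be reweighted and the temperature to change. It obtains the backup for the difference of action values in five steps, by eliminating the old reward, rewriting the old action value inside the log-integral, and extracting and canceling a partition function. The policy is recovered afterwards. \citet{wang} and \citet{pronovost} build on that derivation to interpret KL-regularized fine-tuning. In a related shaping result, \citet{clavier} avoid iteration by substituting a shifted function into the soft Bellman equation and appealing to uniqueness. We use uniqueness in the same way.

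The form of the optimality conditions that we use is not new. It is the one-step path consistency of \citet{nachum} with the action value retained; see \citet{brekelmans} for the version with a prior. \citet{cao} solve the same relation for the reward in order to study identifiability, and \citet{boosting} use their result to treat an arbitrary estimate as a solved task, as we do in Corollary~\ref{cor:any}. Potential-based shaping is due to \citet{ng}, and entropy-regularized versions also appear in \citet{gleave} and \citet{skalse}. Our contribution is only the observation that the consistency equations of two tasks combine directly to prove the whole theorem. We are not aware of an earlier proof along these lines.

\section{Preliminaries}

We fix finite or countable state and action spaces $\s$ and $\A$, a discount factor $\gamma\in[0,1)$ and an inverse temperature $\beta>0$. A \emph{policy} $\pi(a|s)$ is a probability distribution on $\A$ for each state. All rewards and value functions are bounded.

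\begin{definition*}[Task and Solution]
A \textbf{task} $\T=\langle p,r,\pi_0\rangle$ consists of dynamics $p(s'|s,a)$, a reward $r(s,a,s')$ and a prior policy $\pi_0>0$. Its \textbf{solution} is the triple $(Q^*,V^*,\pi^*)$ determined by
\begin{align}
Q^*(s,a)&=\E_{s'\sim p}\Big[r(s,a,s')+\frac{\gamma}{\beta}\log\sum_{a'}\pi_0(a'|s')e^{\beta Q^*(s',a')}\Big],\label{eq:Q}\\
V^*(s)&=\frac1\beta\log\sum_a\pi_0(a|s)e^{\beta Q^*(s,a)},\label{eq:V}\\
\pi^*(a|s)&=\frac{\pi_0(a|s)e^{\beta Q^*(s,a)}}{\sum_{b}\pi_0(b|s)e^{\beta Q^*(s,b)}}.\label{eq:pi}
\end{align}
\end{definition*}

These are the definitions used by \citet{adamczyk}. They presuppose that the soft Bellman equation \eqref{eq:Q} has exactly one bounded solution. This is standard \citep{haarnoja}, and the Appendix recalls why.

From now on we omit arguments. A state function $V$ is evaluated at $s$, the symbol $V'$ stands for $V(s')$, and $\E_p$ averages over $s'\sim p(\cdot|s,a)$. Equations hold for all $s\in\s$ and $a\in\A$. In this notation the definition can be rewritten as follows.

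\begin{lemma*}[Consistency Form; cf.\ \citealp{nachum}]
Bounded functions $Q,V$ and a policy $\pi$ form the solution of $\langle p,r,\pi_0\rangle$ if and only if
\begin{equation}\label{eq:C}
Q=\E_p[r+\gamma V'],\qquad \pi=\pi_0\,e^{\beta(Q-V)}.
\end{equation}
\end{lemma*}

\section{Change of Rewards}

Consider an agent that has solved $\T$ and is now given a different reward in the same environment. How is the new solution related to the old one? The main theorem answers this question. (All proofs appear in the Appendix.)

\begin{theorem}[{\citealp[Theorem 1]{adamczyk}}]\label{thm:main}
Let $(Q^*,V^*,\pi^*)$ solve $\T=\langle p,r,\pi_0\rangle$, and let $(\wt Q^*,\wt V^*,\wt\pi^*)$ solve $\wt\T=\langle p,\wt r,\pi_0\rangle$. Put $\kappa=\wt r-r$, and let $(K^*,V_K^*,\pi_K^*)$ solve the corrective task $\T_K=\langle p,\kappa,\pi^*\rangle$. Then
\begin{equation}\label{eq:main}
\wt Q^*=Q^*+K^*,\qquad \wt V^*=V^*+V_K^*,\qquad \wt\pi^*=\pi_K^*.
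\end{equation}
\end{theorem}

Equation \eqref{eq:C} shows why this holds. Its first half is linear in $(Q,V,r)$. Its second half says that solving a task multiplies the prior by $e^{\beta(Q-V)}$. Along the chain $\pi_0\to\pi^*\to\pi_K^*$ these factors multiply, so the values add in the second half just as they do in the first.

The agent need not start from a task that it has actually solved. As noted by \citet{boosting}, following \citet{cao}, any estimate is the solution of some task. This gives the form of the theorem used in the next three sections.

\begin{corollary}\label{cor:any}
Let $G(s,a)$ and $U(s)$ be bounded functions such that $\mu=\pi_0e^{\beta(G-U)}$ is a policy. For any dynamics $q$ and reward $\wt r$, let $(K^*,V_K^*,\pi_K^*)$ solve $\langle q,\ \wt r+\gamma U'-G,\ \mu\rangle$. Then $(G+K^*,\ U+V_K^*,\ \pi_K^*)$ solves $\langle q,\wt r,\pi_0\rangle$.
\end{corollary}

\section{Reward Shaping}

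An estimate that does not depend on the action leaves the prior unchanged. The corrective task then differs from the original only in its reward, and the two share an optimal policy. This is reward shaping.

\begin{theorem}[{\citealp[Theorem 5]{adamczyk}}]\label{thm:shaping}
Let $(Q^*,V^*,\pi^*)$ solve $\langle p,r,\pi_0\rangle$. For every bounded $\Phi\colon\s\to\mathbb{R}$, the task $\langle p,\ r+\gamma\Phi'-\Phi,\ \pi_0\rangle$ has the solution $(Q^*-\Phi,\ V^*-\Phi,\ \pi^*)$. Moreover, $\langle p,r+F,\pi_0\rangle$ has optimal policy $\pi^*$ if and only if $\E_pF=\E_p[\gamma\Phi'-\Phi]$ for some bounded $\Phi$.
\end{theorem}

\begin{remark}
The necessity statement in \citet{adamczyk} is phrased for $F$ itself. For fixed dynamics it must be read in expectation, as above \citep[see][]{skalse}. For example, let $\s=\{0,1\}$ with uniform transitions, and let $F=(-1)^{s'}$. Then $\E_pF=0$, so the solution is unchanged. Since $F$ does not depend on $s$, an identity $F=\gamma\Phi'-\Phi$ would force $\Phi$, and hence $F$, to be constant.
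\end{remark}

\section{Change of Dynamics}

Corollary~\ref{cor:any} places no condition on the dynamics, so an old solution remains a valid starting point when the environment changes. We allow the reward to change at the same time.

\begin{theorem}[{\citealp[Theorems 8 and 9]{adamczyk}}]\label{thm:dynamics}
Let $(Q^*,V^*,\pi^*)$ solve $\langle p,r,\pi_0\rangle$, and let $(\wt Q^*,\wt V^*,\wt\pi^*)$ solve $\langle q,\wt r,\pi_0\rangle$. Put
\begin{equation}\label{eq:kappa}
\kappa=\E_q[\wt r+\gamma V^{*\prime}]-\E_p[r+\gamma V^{*\prime}],
\end{equation}
and let $(K^*,V_K^*,\pi_K^*)$ solve $\langle q,\kappa,\pi^*\rangle$. Then Equation \eqref{eq:main} holds. If $\kappa=0$, the two given tasks have the same solution.
\end{theorem}

For a reward $r=r(s,a)$, the two cited statements are the cases
\[
\wt r=r\qquad\text{and}\qquad \wt r=r-\gamma\E_qV^{*\prime}+\gamma\E_pV^{*\prime}.
\]
The first gives $\kappa=\gamma\E_qV^{*\prime}-\gamma\E_pV^{*\prime}$, and the second gives $\kappa=0$.

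\section{Composition of Rewards}

Finally, suppose that several tasks have been solved and that a new reward is a function of their rewards. Applying the same function to their action values gives an estimate, which can be corrected like any other.

\begin{theorem}[{\citealp[Theorem 10]{adamczyk}}]\label{thm:composition}
Let the tasks $\langle p,r^{(m)},\pi_0\rangle$, $m=1,\dots,M$, have optimal action values $Q^{(m)}$, and let $f\colon\mathbb{R}^M\to\mathbb{R}$ be bounded. Put $r_f=f(r^{(1)},\dots,r^{(M)})$, $Q_f=f(Q^{(1)},\dots,Q^{(M)})$ and
\[
V_f=\frac1\beta\log\sum_a\pi_0\,e^{\beta Q_f},\qquad \pi_f=\pi_0\,e^{\beta(Q_f-V_f)}.
\]
Let $(K^*,V_K^*,\pi_K^*)$ solve $\langle p,\ r_f+\gamma V_f'-Q_f,\ \pi_f\rangle$. Then the solution of the composite task $\langle p,r_f,\pi_0\rangle$ is
\[
\wt Q^*=Q_f+K^*,\qquad \wt V^*=V_f+V_K^*,\qquad \wt\pi^*=\pi_K^*.
\]
\end{theorem}

\section{Discussion}

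We have proved the corrective value function theorem by rewriting a definition and combining two instances of it. Compared with \citet{adamczyk}, the proof has no coupled iterations, induction or limit. Compared with \citet{li}, it does not eliminate the reward or extract a partition function.

Either of those arguments could be shortened by working at the fixed point, as \citet{clavier} do for shaping. Three steps would remain: an identity relating the log-sum-exps under the two priors, its substitution into the Bellman equation, and a comparison of the normalized policies. Here the first and third steps are absent. Normalization is used once, for a single task, in passing to Equation \eqref{eq:C}. The three conclusions are then the three coordinates of one equality of triples. The only analytic input is that a task has a unique solution, which is needed even to state the theorem.

\section{Limitations and Future Work}

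The earlier proofs are also elementary, and the gain here is in brevity and explanation. We make no claim about how quickly the correction can be learned, or about the effect of function approximation.

The algebra in the proof of Theorem~\ref{thm:main} does not use $\gamma<1$. For $\gamma=1$ it still combines solutions of Equation \eqref{eq:C} for $\T$ and $\T_K$ into a solution for $\wt\T$. In that case, however, solutions need not exist or be unique. Identifying the optimal one requires further assumptions, which we have not pursued.

\appendix
\section{Appendix Overview}

This Appendix contains the proofs, each preceded by a short restatement. The argument for the main theorem consists of the first two.

For completeness, we first recall why solutions are well defined. If $|Q_1-Q_2|\le c$ everywhere, then the sums $\sum_a\pi_0e^{\beta Q_1}$ and $\sum_a\pi_0e^{\beta Q_2}$ are within a factor $e^{\beta c}$ of each other. The corresponding right-hand sides of Equation \eqref{eq:Q} therefore differ by at most $\gamma c$. That right-hand side thus defines a contraction on the bounded functions in the supremum norm, and by Banach's theorem it has exactly one fixed point.

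\section{Proofs}

\subsection{Proof of the Consistency Form}

\begin{lemma*}
For bounded $Q,V$ and a policy $\pi$, Equations \eqref{eq:Q}--\eqref{eq:pi} are equivalent to Equation \eqref{eq:C}.
\end{lemma*}

\begin{proof}
Given \eqref{eq:V}, the two halves of \eqref{eq:C} are just \eqref{eq:Q} and \eqref{eq:pi}. Also, \eqref{eq:C} implies \eqref{eq:V}: sum its second half over $a$ and use $\sum_a\pi(a|s)=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{theorem*}
If $(Q^*,V^*,\pi^*)$ solves $\langle p,r,\pi_0\rangle$ and $(K^*,V_K^*,\pi_K^*)$ solves $\langle p,\kappa,\pi^*\rangle$, then $(Q^*+K^*,\ V^*+V_K^*,\ \pi_K^*)$ is the solution of $\langle p,r+\kappa,\pi_0\rangle$.
\end{theorem*}

\begin{proof}
Equation \eqref{eq:C} for the two given tasks reads
\begin{align*}
Q^*&=\E_p[r+\gamma V^{*\prime}], & \pi^*&=\pi_0\,e^{\beta(Q^*-V^*)},\\
K^*&=\E_p[\kappa+\gamma V_K^{*\prime}], & \pi_K^*&=\pi^*e^{\beta(K^*-V_K^*)}.
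\end{align*}
Add the equations on the left, and substitute the upper equation into the lower on the right:
\[
Q^*+K^*=\E_p\big[r+\kappa+\gamma(V^*+V_K^*)'\big],\qquad
\pi_K^*=\pi_0\,e^{\beta\left((Q^*+K^*)-(V^*+V_K^*)\right)}.
\]
This is Equation \eqref{eq:C} for $\langle p,r+\kappa,\pi_0\rangle$, satisfied by the bounded functions $Q^*+K^*$ and $V^*+V_K^*$ and the policy $\pi_K^*$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:any}}

\begin{corollary*}
If $\mu=\pi_0e^{\beta(G-U)}$ is a policy and $(K^*,V_K^*,\pi_K^*)$ solves $\langle q,\wt r+\gamma U'-G,\mu\rangle$, then $(G+K^*,U+V_K^*,\pi_K^*)$ solves $\langle q,\wt r,\pi_0\rangle$.
\end{corollary*}

\begin{proof}
Since $G=\E_q[(G-\gamma U')+\gamma U']$, the triple $(G,U,\mu)$ satisfies Equation \eqref{eq:C} for $\langle q,\ G-\gamma U',\ \pi_0\rangle$. Apply Theorem~\ref{thm:main} with this task as $\T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shaping}}

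\begin{theorem*}
Adding $\gamma\Phi'-\Phi$ to the reward lowers both value functions by $\Phi$ and preserves the optimal policy. Adding $F$ preserves the optimal policy exactly when $\E_pF=\E_p[\gamma\Phi'-\Phi]$ for some bounded $\Phi$.
\end{theorem*}

\begin{proof}
The first claim is Corollary~\ref{cor:any} with $q=p$, $\wt r=r$ and $G=U=\Phi$, for which $\mu=\pi_0$. The condition on $F$ is then sufficient, because a reward enters Equation \eqref{eq:C} only through its mean over $s'$.

Conversely, let $(\wt Q^*,\wt V^*,\pi^*)$ solve $\langle p,r+F,\pi_0\rangle$, and put $\Phi=V^*-\wt V^*$. The second halves of \eqref{eq:C} for the two tasks give $\wt Q^*-Q^*=-\Phi$. Subtracting the first halves then gives $-\Phi=\E_p[F-\gamma\Phi']$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dynamics}}

\begin{theorem*}
With $\kappa$ as in Equation \eqref{eq:kappa}, the solutions of $\langle p,r,\pi_0\rangle$, $\langle q,\wt r,\pi_0\rangle$ and $\langle q,\kappa,\pi^*\rangle$ satisfy Equation \eqref{eq:main}. The first two coincide if $\kappa=0$.
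\end{theorem*}

\begin{proof}
Apply Corollary~\ref{cor:any} with $(G,U,\mu)=(Q^*,V^*,\pi^*)$. The corrective reward $\wt r+\gamma V^{*\prime}-Q^*$ may be replaced by its mean under $q$. This mean is $\kappa$, since $Q^*=\E_p[r+\gamma V^{*\prime}]$. If $\kappa=0$, then $(0,0,\pi^*)$ satisfies Equation \eqref{eq:C} for the corrective task, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:composition}}

\begin{theorem*}
If $(K^*,V_K^*,\pi_K^*)$ solves $\langle p,r_f+\gamma V_f'-Q_f,\pi_f\rangle$, then $(Q_f+K^*,V_f+V_K^*,\pi_K^*)$ solves $\langle p,r_f,\pi_0\rangle$.
\end{theorem*}

\begin{proof}
The functions $r_f$, $Q_f$ and $V_f$ are bounded by $\sup|f|$, and $\pi_f$ is a policy by the definition of $V_f$. Apply Corollary~\ref{cor:any} with $q=p$, $\wt r=r_f$ and $(G,U,\mu)=(Q_f,V_f,\pi_f)$.
\end{proof}

\end{document}
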